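# How Many Travelers Does It Take? Large Teams in the Online k-Canadian Traveler Problem with Uncertain Costs at Known Locations

Claude

*Autonomous unpublished manuscript*

## Abstract

A team of $L$ agents with complete communication starts at a node $O$ of a known undirected graph, and one of them must reach a node $D$ as early as possible. The costs of $k$ specified edges are unknown until an agent visits one of their end-nodes. We ask how many agents are needed to guarantee a prescribed competitive ratio. For every fixed ratio $c>1$ the answer is $k^{c/(c-1)+o(1)}$ as $k\to\infty$, and for ratio 1 it is exactly $2^k$. More precisely, if $L\ge k$ and $L$ exceeds an absolute constant, then the optimal ratio $\rho$ satisfies $L^{1-1/\rho}=k$ up to factors polylogarithmic in $L$. Our strategies are deterministic, and our lower bounds also hold for randomized strategies. As a by-product, we show that for fixed $\alpha>1$ and given $n$, a team of $n^\alpha$ communicating agents can explore an unknown $n$-node graph in time $\alpha/(\alpha-1)+o(1)$ times its radius, and that this constant is optimal.

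**Keywords:** multi-agent k-CTP, uncertain edges, team size, competitive ratio, collective exploration

## 1. Introduction

When the doubtful roads of a network are known but their travel times are not, a dispatcher can hedge by sending many vehicles at once. With enough vehicles, one of them follows a shortest route and the uncertainty costs nothing. It is natural to ask how many are enough.

One vehicle per doubtful road looks sufficient, since every such road can then have its own inspector. However, the way to one doubtful road may lead through others, and vehicles that guess wrongly are missing when they are needed further on. We show that with one vehicle per doubtful road the competitive ratio is unbounded, and we determine how it falls as the team grows.

### 1.1 The multi-agent k-CTP with uncertain edges

We study a variant of the k-Canadian Traveler Problem (k-CTP) that Shiri and Salman [1] introduced under the name M-k-CTP-U-f. An undirected graph with source $O$ and destination $D$ is given. At most $k$ specified edges are *uncertain*. The others are *deterministic* and have known costs. There are $L$ agents at $O$, and all of them learn the cost of an uncertain edge as soon as one of them visits an end-node of it. The objective is the time of the first arrival at $D$.

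### 1.2 Competitive analysis

Let OPT be the cost of a shortest $O$-$D$ path under the true costs. A strategy is *$c$-competitive* if, for every assignment of costs, its arrival time is at most $c\cdot\mathrm{OPT}$. For a randomized strategy, the costs are fixed in advance and we take the expected arrival time. We write $\rho(k,L)$ and $\rho_{\rm r}(k,L)$ for the best deterministic and randomized ratios over all graphs with at most $k$ uncertain edges. Both are nonincreasing in $L$, and $1\le\rho_{\rm r}\le\rho$.

### 1.3 Previous studies

#### 1.3.1 The k-CTP and its multi-agent variants

The Canadian Traveler Problem is due to Papadimitriou and Yannakakis [2], and Bar-Noy and Schieber [3] introduced the version with at most $k$ blockages at unknown locations. For one agent, its deterministic ratio is $2k+1$ [4]. Versions with several agents were studied by Zhang et al. [5] and by Shiri and Salman [6, 7], who obtained optimal strategies on graphs whose $O$-$D$ paths are edge-disjoint.

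For known locations, Shiri and Salman [1] state the lower bound $\min\{d_1/p_1,\,2\lfloor k/L\rfloor+1\}$. Here $d_1$ is the $O$-$D$ distance without the uncertain edges, and $p_1$ is the distance when they are free. They leave the design of multi-agent strategies open. For $L>k$ their bound equals 1.

#### 1.3.2 Collective exploration

In collective exploration [8], a team must visit all nodes of an unknown unweighted graph. Let the graph have $n$ nodes and radius $\Delta$, the largest distance from the start. Dynia et al. [9] proved that no constant competitive ratio is possible for all team sizes. Cosson and Massoulié [10] recently obtained a polylogarithmic ratio on trees.

The work closest to ours concerns large teams. Dereniowski et al. [11] showed that $\Delta n^\alpha$ communicating agents finish in $(\alpha/(\alpha-1)+o(1))\Delta$ rounds, and that $(1+1/\alpha-o(1))\Delta$ rounds are sometimes necessary. Disser et al. [12] proved a deterministic lower bound of $\Delta/(5(\alpha-1))$ rounds. These bounds leave a gap for every $\alpha$. Moreover, the factor $\Delta$ in the team size can be nearly $n$, and the lower bounds rely on an unknown map.

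We borrow two ideas from these papers. From [11] we take successive waves of agents that split in proportion to subtree weights, together with their analysis by a telescoping product. From [9, 12] we take the idea of repeatedly thinning out parallel branches while adding work at the surviving ones.

### 1.4 Our contributions

Throughout, $\log$ has base 2 and $L_0$ is an absolute constant. The value $L_0=2^{440}$ suffices, and we have not tried to reduce it.

1. For $k\ge1$ and $L\ge\max\{k,L_0\}$, we prove (Theorems 1 and 3)
$$\frac{k}{(\log L)^{13}}\ \le\ L^{1-1/\rho_{\rm r}(k,L)}\ \le\ L^{1-1/\rho(k,L)}\ \le\ k(\log L)^6. \tag{1}$$
Hence, with $k^\alpha$ agents and fixed $\alpha>1$, both ratios tend to $\alpha/(\alpha-1)$ as $k\to\infty$.

2. For collective exploration of general graphs with complete communication and given $n$, we remove the factor $\Delta$ from the team size in [11]. We also show that the constant $\alpha/(\alpha-1)$ is optimal, even with that factor and with randomization (Corollary 8).

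3. For every $k\ge1$, ratio 1 is attainable if and only if $L\ge2^k$ (Theorem 9).

The main new ingredient of our strategy is a weight that grows with the number of scouts a node has sent and decays with the time since the node was found. The lower bound uses a chain of random tournaments, in which the thinning continues from one tournament into the next. This is what gives the exact constant for all $\alpha$.

Section 2 lists the assumptions. Section 3 proves (1) and its consequences, Section 4 treats ratio 1, and Section 5 concludes.

## 2. Preliminaries

We work under the following assumptions.

1. Costs are nonnegative travel times and do not change. An uncertain edge may be *blocked*, that is, have infinite cost.
2. Agents move simultaneously and make finitely many moves in any bounded time. They may wait, and they may turn back inside an edge, although our strategies never do the latter.
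3. Observations are shared instantly. Simultaneous observations are processed one after another.
4. As in [1], deleting any $k$ edges leaves an $O$-$D$ path. In the lower bounds we ensure this by adding $k+1$ long, disjoint, deterministic $O$-$D$ paths, called *backup paths*.

For lower bounds we use the easy direction of Yao's principle [13]. If, under some distribution of costs, every deterministic strategy has expected arrival time at least $c\,\mathbb E[\mathrm{OPT}]$, then no randomized strategy has ratio below $c$.

Our main strategy works in the less informative *exploration model* [14]. In this model the graph is unknown, apart from an upper bound $n$ on its number of nodes. A visit to a node reveals its incident edges, their costs, and the identities of their other end-nodes. We write $d(v)$ for the true distance from $O$ to $v$.

## 3. The trade-off between team size and competitive ratio

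### 3.1 Lower bound

**Theorem 1.** *If $k\ge1$ and $L\ge\max\{k,L_0\}$, then $L^{1-1/\rho_{\rm r}(k,L)}\ge k/(\log L)^{13}$.*

Fix integers $\beta\ge1$ and $h\ge2$, and put $\eta=1/(\beta h)$. The graph has hubs $z_0=O,z_1,\dots,z_\beta=D$, joined by $\beta$ *stages*. Stage $j$ is built on a complete binary tree of height $h$ with root $z_j$.

- Each of the $2^h$ leaves is joined to $z_{j-1}$ by a deterministic *approach edge* of cost 1.
- A tree node of height $i<h$ is joined to its parent by a *bundle* of $2^i$ parallel paths. Each path consists of a deterministic edge of cost $\eta$ from the child to a *midpoint*, followed by an uncertain edge from the midpoint to the parent.

There are $\beta h2^h$ uncertain edges. The backup paths have cost $\beta+h$. We only consider times before $\beta+h$, so these paths play no role.

Under the distribution $\Pr_0$, each bundle is independently *open* with probability $1/2$. In an open bundle, one uniformly chosen uncertain edge has cost 0. All other uncertain edges are blocked. A tree node is *useful* if all bundles between it and the root of its stage are open. A stage is *passable* if it has a useful leaf.

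Let $\Pr_1$ be $\Pr_0$ conditioned on all stages being passable. Under $\Pr_1$ the stages are independent, and $\mathrm{OPT}\le\beta(1+h\eta)=\beta+1$.

**Lemma 2.** *Suppose that*
$$4L\beta(\beta+h)\,h^{\beta/h+4}\le2^{\beta+h}. \tag{2}$$
*Then every deterministic strategy with $L$ agents has expected arrival time at least $\beta+h-1$ under $\Pr_1$.*

**Proof.** We may assume that an agent who finds an edge of cost 0 at a midpoint immediately steps to the parent and back. This takes no time, and the extra information can be ignored. Thus, while a tree node is unvisited, all edges seen in the two bundles directly below it are blocked.

Under $\Pr_0$, the bundles remain independent given any history of observations. Suppose that a bundle has $m$ uncertain edges, and that $m'$ of them have been seen, all blocked. Then
$$\Pr\nolimits_0(\text{the bundle is open})=\frac{m-m'}{2m-m'}\le\frac12,\qquad \Pr\nolimits_0(\text{a given unseen edge has cost }0)=\frac1{2m-m'}\le\frac1m. \tag{3}$$

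We also use the following observation.

> (∗) Suppose that an agent is at a useful node $v$ of stage $j$. After her last visit to $z_{j-1}$, she crossed an approach edge to some leaf $y$. Then $y$ is useful, and she has since visited all ancestors of $y$ up to the height of $v$.

Indeed, her walk crosses every bundle on the tree path from $y$ to $v$, and this path rises to $v$ or to an ancestor of $v$.

*Checkpoints.* A node of height $i\ge1$ in stage $j$ has *level* $(j-1)h+i$. The level of a bundle is that of its upper node. Put $j_r=\lceil r\beta/h\rceil$ for $0\le r\le h$. For $r\ge1$, let $F_r$ be the event that no useful node of level $r\beta$ is visited before time $j_r+r$. Let $F_0$ be the sure event. Note that $F_h$ says that $D$ is not visited before time $\beta+h$.

Fix $r\ge1$ and put $s_j=j+r-1$. On $F_{r-1}$,
$$\text{no useful node of stage $j$ with level above }(r-1)\beta\text{ is visited before time }s_j. \tag{4}$$
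To see this, apply (∗). An agent who reaches such a node has earlier visited a useful node of level $(r-1)\beta$ (or $O$, if $r=1$), and has then crossed $j-j_{r-1}$ approach edges.

Let $J$ be the set of stages containing the levels $(r-1)\beta+1,\dots,r\beta$, so that $|J|\le\beta/h+2$. Fix the costs outside these stages arbitrarily, and draw the stages in $J$ from $\Pr_0$. We claim that
$$\Pr\nolimits_0(F_{r-1}\setminus F_r)\le4L\beta h\,2^{-\beta-h}. \tag{5}$$

*Lucky agents.* Fix an agent. For $j\in J$, let $y_j$ be the leaf of the last approach edge that she enters from $z_{j-1}$ before time $s_j$. If there is none, let $y_j$ be a fixed leaf of stage $j$. Let $B_j$ be the set of bundles above $y_j$ in this stage whose levels lie strictly between $(r-1)\beta$ and $r\beta$. Then $\sum_{j\in J}|B_j|=\beta-1$.

Let $E_j$ be the event that the upper nodes of the bundles in $B_j$ are unvisited before time $s_j$, and that all these bundles are seen to be open before time $s_j+1$. The observations made before $s_j$ determine $y_j$ and all earlier events $E_{j'}$. Given these observations, $E_j$ has probability at most $2^{-|B_j|}$, by (3).

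A *probe* is an arrival of the agent at a previously unvisited midpoint in a bundle of level $r\beta$, at a moment when the upper node of the bundle and all its ancestors are unvisited. The probe *succeeds* if the edge found has cost 0 and the upper node is useful. If the lower node has height $i$, then (3) bounds the conditional probability of success by $2^{-i}2^{-(h-i-1)}=2^{1-h}$. Probes of one agent are at least $\eta$ apart, so she makes at most $\beta h$ of them during $[s_{j_r},s_{j_r}+1)$.

Call the agent *lucky* if all the events $E_j$ occur and she makes a successful probe in this interval after the bundles of $B_{j_r}$ have been seen to be open. By successive conditioning, she is lucky with probability at most
$$2^{-(\beta-1)}\cdot\beta h\cdot2^{1-h}=4\beta h\,2^{-\beta-h}.$$

Now suppose that $F_{r-1}$ holds and $F_r$ fails. Consider the first visit to a useful node $v$ of level $r\beta$. By (4), it occurs during $[s_{j_r},s_{j_r}+1)$. By (∗), the ancestors of $v$ are still unvisited, so the visit results from a successful probe. We show that the agent who makes it is lucky.

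For $j\in J$ with $j<j_r$, she first reaches $z_j$ during $[s_j,s_j+1)$. The lower limit is (4), and the upper limit holds because she must still cross $j_r-j$ approach edges. Apply (∗) to these visits and to her visit to $v$. In each case she last left $z_{j-1}$ at least one time unit earlier, hence before $s_j$. So the leaf in (∗) is $y_j$. Therefore $y_j$ is useful, and she has crossed the bundles of $B_j$ by the time of the visit. Their upper nodes are useful, so by (4) they were unvisited before $s_j$. Thus she is lucky, and a union bound over the agents proves (5).

*Removing the conditioning.* Let $\pi_i$ be the $\Pr_0$-probability that a node of height $i$ is joined by open bundles to a leaf below it. Then $\pi_0=1$ and $\pi_{i+1}=\pi_i-\pi_i^2/4$. Hence
$$\frac1{\pi_{i+1}}=\frac1{\pi_i}+\frac1{4-\pi_i}\le\frac1{\pi_i}+\frac13,$$
and $\pi_h\ge1/(1+h/3)\ge1/h$. Conditioning the stages in $J$ on being passable therefore multiplies the bound (5) by at most $h^{\beta/h+2}$. Summing over $r$ and using (2), we get
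$$\Pr\nolimits_1(F_h\text{ fails})\le4L\beta\,h^{\beta/h+4}\,2^{-\beta-h}\le\frac1{\beta+h}.$$
The lemma follows. ∎

**Proof of Theorem 1.** Put $\ell=\log L$ and $\xi=\log\ell\ge6$. If $\log k\le13\xi$, the claim follows from $\rho_{\rm r}\ge1$. Otherwise, choose
$$h=\lfloor\log k-3\xi\rfloor,\qquad N=\lceil\ell(1+9\xi/h)\rceil,\qquad\beta=N-h. \tag{6}$$
Then $9\xi\le h\le\ell$, so $N\le2\ell+1$ and $1\le\beta\le2\ell$. The number of uncertain edges is $\beta h2^h\le2\ell^2k/\ell^3\le k$. The logarithm of the left side of (2) is at most
$$2+\ell+2(\xi+2)+(2\ell/h+4)\xi\ \le\ \ell+9\xi\ell/h\ \le\ N.$$
Lemma 2 now gives $\rho_{\rm r}\ge(N-1)/(\beta+1)$. Consequently,
$$\ell\Big(1-\frac1{\rho_{\rm r}}\Big)\ge\frac{\ell(h-2)}{N-1}\ge\frac{h-2}{1+9\xi/h}\ge h-2-9\xi\ge\log k-13\xi.\qquad∎$$

### 3.2 Supply strategy

We now match the lower bound.

**Theorem 3.** *If $k\ge1$ and $L\ge L_0$, then $L^{1-1/\rho(k,L)}\le k(\log L)^6$.*

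We work in the exploration model. Put $\lambda=\ln L$, and assume that $L\ge L_0$ and $L>n\lambda^6$. Define
$$H=L^2,\qquad\varepsilon=\frac1\lambda,\qquad\Omega=7n\lambda^3,\qquad K=\frac L{4\lambda\Omega},\qquad\mu=\ln\frac K{4\lambda}=\ln\frac L{112\,n\lambda^5}.$$
Since $\lambda\ge112e$, we have $1<1+\ln\big(L/(n\lambda^6)\big)\le\mu<\lambda$.

For now, let all costs be integers between 1 and $H$. Number the edges by their identifiers, and break ties between paths by the sum of $2^i$ over their edge numbers $i$. Shortest paths are then unique, and their subpaths are shortest paths.

The strategy computes the motion of an imaginary fluid, and the agents follow the fluid up to rounding. Fluid and agents both move at unit speed. Each node keeps a *stock* of agents, from which it sends *scouts* to unvisited nodes.

- **Initialization.** All agents wait at $O$, and all stocks are empty. Perform Steps 1–4 at each time $t=0,\dots,H-1$, after the arrivals at that time. Trips that have begun are always completed.

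- **Step 1 (weights).** Let $G_t$ be the graph of the edges with a visited end-node, and let $\mathcal T_t$ be its shortest-path tree from $O$. Let $\tau_v$ be the time of the first visit to $v$, and let $m_v(t)$ be the number of scouts sent from $v$ before time $t$. For $v\in\mathcal T_t$, put
$$w_v(t)=\frac1{t+1}+\frac{1+m_v(t)}{1+t-\tau_v},$$
omitting the second term if $v$ is unvisited. Let $W_v(t)$ be the total weight of the subtree of $\mathcal T_t$ rooted at $v$.

- **Step 2 (fluid).** Inject $KW_O(t)$ units of fluid at $O$. We call them *wave $t$*. At each node $v$, divide the fluid that has just arrived or been injected. Store the fraction $w_v(t)/W_v(t)$ at $v$ permanently, and send the fraction $W_y(t)/W_v(t)$ along the tree edge to each child $y$.

- **Step 3 (rounding).** Release agents at $O$ so that their total number is the integer part of the total fluid injected. For each walk $Q$ from $O$, an *outlet* of $Q$ is either storage at its last node or an edge leaving that node. Move agents so that the total number who have followed $Q$ and taken a given outlet is the integer part of the total fluid that has done so. Stored agents join the stock of the node. Leftover agents wait at the end of $Q$.

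- **Step 4 (scouts).** Look for a node $v$ with a nonempty stock and an unvisited node $u$, at distance $b\le H$ from $v$ in $G_t$, such that no scout sent to $u$ is due there by time $t+(1+\varepsilon)b$. Send an agent from the stock of $v$ to $u$ along a shortest path of $G_t$. She stops at $u$ and is not used again. Repeat while such a pair exists.

Step 3 is always feasible. By induction, the number of agents who have arrived along $Q$ is the integer part of the fluid that has arrived along $Q$, and a sum of integer parts is at most the integer part of the sum.

**Lemma 4.** *We have $\sum_{t<H}W_O(t)\le\Omega$. Hence the total fluid, and the number of agents used, are at most $L/(4\lambda)$.*

**Proof.** Suppose that successive scouts are sent to $u$ at times $t\le t'$, on trips of lengths $b$ and $b'$. Step 4 requires $t+b>t'+(1+\varepsilon)b'$, so $b>(1+\varepsilon)b'$. The number of scouts sent to $u$ is therefore at most
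$$1+\frac{\ln H}{\ln(1+\varepsilon)}\le1+2\lambda(\lambda+1)\le3\lambda^2-2.$$
Summing harmonic series, we obtain
$$\sum_{t<H}W_O(t)\le(1+\ln H)\sum_v\big(2+m_v(H)\big)\le(1+2\lambda)\,3n\lambda^2\le\Omega.\qquad∎$$

**Lemma 5.** *A node $z$ with $d(z)=R\in[L,3L]$ is visited by time $T=\lceil R\lambda/\mu\rceil$.*

**Proof.** Note that $R<T\le(\lambda+1)R\le H$, and put $a=T-R$. Suppose that $z$ is still unvisited at time $T$, and let $P$ be the shortest $O$-$z$ path. We assign a node of $P$ to each of the first $a$ waves, and bound the deliveries to these nodes from both sides.

*Bases.* Put $x_0=O$ and $t_0=0$. While $t_i\le T$, let $x_{i+1}$ be the first node of $P$ that is unvisited at time $t_i$, and let $t_{i+1}\in(t_i,\infty]$ be the time of its first visit. From time $t_i$ on, all edges of $P$ up to $x_{i+1}$ are known, so this part of $P$ lies in the shortest-path tree. Put
$$b_i=d(x_{i+1})-d(x_i),\qquad\gamma_i=\min\{t_{i+1},T\}-t_i.$$
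Then $\sum_ib_i\le R$ and $\sum_i\gamma_i=T$.

For $0\le s<a$, the *base* of wave $s$ is $x_i$, where $i$ is the largest index such that $t_j\le s+d(x_j)$ for all $j\le i$. This index is nondecreasing in $s$. Write $t=s+d(x_i)$. Since $t_i\le t<T$, the node $x_{i+1}$ is defined, and the maximality of $i$ gives
$$t_{i+1}>t+b_i,\qquad1\le1+t-t_i\le\gamma_i. \tag{7}$$

Let $f_s$ be the amount of wave $s$ that follows $P$ to its base and is stored there. Put $q_s=f_s/w_{x_i}(t)$.

*Lower bound on the deliveries.* Consider an edge $(u,y)$ of $P$ between $x_j$ and $x_{j+1}$, where $j<i$. Since $s+d(u)\ge s+d(x_j)\ge t_j$, this is a tree edge when wave $s$ reaches $u$. Multiplying the fractions in Step 2 gives
$$q_s=K\prod_{(u,y)}\frac{W_y(s+d(u))}{W_y(s+d(y))}, \tag{8}$$
where the product runs over the edges of $P$ between $O$ and the base.

Fix an edge $(u,y)$. The waves for which it occurs in (8) form a final segment of $\{0,\dots,a-1\}$. The product of the reciprocals $W_y(s+d(y))/W_y(s+d(u))$ over this segment telescopes, leaving equally many factors in the numerator and the denominator. Each remaining denominator is at least $1/T$. The remaining numerators are values $W_y(t')\le W_O(t')$ at distinct times $t'\in[a+d(u),a+d(y))$.

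As the edge varies, these intervals partition $[a,T)$. Moreover, $TW_O(t')\ge1$ throughout $[a,T)$. By the inequality of arithmetic and geometric means and Lemma 4,
$$\prod_{s<a}\frac K{q_s}\le\prod_{t'=a}^{T-1}TW_O(t')\le\Big(\frac{T\Omega}R\Big)^R.$$
That is,
$$\sum_{s<a}\ln q_s\ \ge\ a\ln K-R\ln\frac{T\Omega}R. \tag{9}$$

*Upper bound on the deliveries.* Let wave $s$ have base $x=x_i$, and again write $t=s+d(x)$. We distinguish three cases.

- **Case 1:** $t_{i+1}\le t+(1+\varepsilon)b_i$. By (7), the integer $t_{i+1}-t-b_i$ lies in $(0,\varepsilon b_i]$. So this case covers at most $\varepsilon b_i$ waves with base $x_i$, and at most $R/\lambda$ waves in all.

- **Case 2:** $1+m_x(t+1)>2(1+m_x(t))$. This happens at most $\log(1+L)\le2\lambda$ times per node. So it covers at most $2n\lambda\le R/\lambda$ waves.

- **Case 3:** neither condition holds. At time $t$, the node $x_{i+1}$ is unvisited and lies at distance $b_i\le H$ from $x$ in $G_t$. Even after Step 4, no scout is due there by time $t+(1+\varepsilon)b_i$, since otherwise Case 1 would apply. Hence the stock of $x$ is empty after Step 4.

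Every wave satisfies $q_s\le LT\le L^3$. Cases 1 and 2 therefore contribute at most $(2R/\lambda)\cdot3\lambda=6R$ to $\sum_s\ln q_s$.

For Case 3, let $A(t)$ be the total fluid that has followed $P$ to $x$ and been stored there by time $t$, with $A(-1)=0$. Then $f_s=A(t)-A(t-1)$. At least $\lfloor A(t)\rfloor$ agents have joined the stock of $x$, and all of them have left as scouts. Thus
$$1+A(t)\le2+m_x(t+1)\le3(1+m_x(t)).$$
By (7), $w_x(t)\ge(1+m_x(t))/\gamma_i$. It follows that
$$q_s\le3\gamma_i\,\frac{A(t)-A(t-1)}{1+A(t)}\le3\gamma_i\ln\frac{1+A(t)}{1+A(t-1)}.$$
The values $q_s$ in Case 3 therefore sum to at most $3\ln(1+L)\sum_i\gamma_i\le4\lambda T$. Since $\ln q\le q/(4\lambda)+\ln(4\lambda)-1$, their logarithms sum to at most
$$T+a(\ln(4\lambda)-1)=R+a\ln(4\lambda).$$
Altogether,
$$\sum_{s<a}\ln q_s\ \le\ 7R+a\ln(4\lambda). \tag{10}$$

*Comparison.* Inequalities (9) and (10) give $a\mu\le R\big(7+\ln(T/R)+\ln\Omega\big)$. Add $R\mu$ to both sides, and use $\mu+\ln\Omega=\lambda-\ln(16\lambda^2)$. This yields
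$$T\mu\le R\big(\lambda+7+\ln(\lambda+1)-\ln(16\lambda^2)\big)<R\lambda,$$
which contradicts the definition of $T$. ∎

Next we remove the restrictions on the costs and on the distance.

**Lemma 6.** *Let $L\ge L_0$ and $L>n\ln^6L$. In the exploration model with arbitrary nonnegative costs, a deterministic strategy visits every reachable node $z$ by time*
$$\frac{\ln L}{\ln\big(L/(n\ln^6L)\big)}\;d(z).$$

**Proof.** At time 0, one agent visits all nodes at distance 0 and returns. If no edge leaves this set, we are done. Otherwise let $\sigma>0$ be the least cost of such an edge. Every other node has distance at least $\sigma$.

For $j\ge0$, put $\delta_j=2^j\sigma/L$. *Phase $j$* starts at time $\delta_j$ and runs the supply strategy from scratch with time unit $\delta_j$. It replaces each cost $c$ by $\lfloor c/\delta_j\rfloor+1$, and it ignores edges for which this number exceeds $H$. An agent who crosses an edge early waits at its end.

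All trips of a phase end within $2H$ time units, after which its agents retrace their steps. They are back at $O$ by time $(1+4H)\delta_j\le5L^2\delta_j$. Hence $\lceil\log(5L^2)\rceil\le3\lambda$ teams can serve the phases in rotation. By Lemma 4, $L$ agents are enough for all teams.

Let $2^j\sigma\le d(z)<2^{j+1}\sigma$. The distance $R$ of $z$ in phase $j$ satisfies $d(z)/\delta_j\le R\le d(z)/\delta_j+n$, so $R\in[L,3L]$. By Lemma 5, $z$ is visited by time
$$\delta_j\Big(2+\frac{R\lambda}\mu\Big)\le\frac\lambda\mu\Big(1+\frac{n+2}L\Big)d(z).$$
Put $\mu'=\ln\big(L/(n\lambda^6)\big)$. Then $\mu\ge\mu'+1$ and $(n+2)/L\le1/\lambda\le1/\mu'$. So this time is at most $(\lambda/\mu')\,d(z)$. ∎

**Proof of Theorem 3.** Form a graph whose nodes are $O$, $D$ and the end-nodes of the uncertain edges. Keep the unblocked uncertain edges. For each pair of nodes joined by a deterministic path, add an edge representing a shortest such path. This graph has at most $n=4k$ nodes, its $O$-$D$ distance is OPT, and the agents can simulate the exploration model on it.

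If $L>n\ln^6L$, then Lemma 6 gives $L^{1-1/\rho}\le n\ln^6L$. Otherwise this inequality is trivial. Finally, $4\ln^6L\le(\log L)^6$. ∎

### 3.3 Consequences

**Corollary 7.** *The following statements hold as $k\to\infty$, for both $\rho$ and $\rho_{\rm r}$.*

*(a) If $L>k$ and $\log\log L=o(\min\{\log k,\log(L/k)\})$, then the ratio is $1+(1+o(1))\dfrac{\log k}{\log(L/k)}$.*

*(b) For fixed $c>1$, the smallest team with ratio at most $c$ has $k^{c/(c-1)+o(1)}$ agents.*

*(c) With $L=k$ agents, the ratio is at least $\log k/(13\log\log k)$.*

**Proof.** By (1),
$$(1-1/\rho)\log L=\log k+O(\log\log L),\qquad(1/\rho)\log L=\log(L/k)+O(\log\log L),$$
and the same holds for $\rho_{\rm r}$. Dividing gives (a). In particular, the ratio tends to $\alpha/(\alpha-1)$ when $L=\lceil k^\alpha\rceil$ and $\alpha>1$. This limit is strictly decreasing in $\alpha$, so monotonicity in $L$ gives (b). Part (c) is Theorem 1 with $L=k$. ∎

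For example, teams of $k^{3/2}$, $k^2$ and $k^3$ agents have limiting ratios $3$, $2$ and $3/2$.

Shiri and Salman [1] also consider the time of the *last* arrival at $D$. The deterministic ratio for that objective lies between $\rho$ and $3\rho$, because after the first arrival the other agents can return to $O$ and repeat the successful walk. For either objective, then, a bounded ratio requires, and is achieved by, $k^{1+\Omega(1)}$ agents.

The next corollary concerns the setting of [11]. This is the exploration model with unit costs, in which each agent crosses at most one edge per round.

**Corollary 8.** *Fix $\alpha>1$ and let $n\to\infty$. Given $n$, a team of $\lceil n^\alpha\rceil$ agents with complete communication can deterministically explore every connected graph with at most $n$ nodes and radius $\Delta$ in $(\alpha/(\alpha-1)+o(1))\Delta$ rounds. Conversely, every randomized strategy with $n^{\alpha+o(1)}$ agents needs $(\alpha/(\alpha-1)-o(1))\Delta$ rounds in expectation on some such graph with $\Delta=O(\log^3n)$.*

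**Proof.** Use Lemma 6, and move each departure from time $t$ to time $\lfloor t\rfloor$. Since edges have unit cost, all arrival times are rounded down in the same way. Every agent and every observation is therefore still available when needed. This proves the upper bound.

For the converse, take the construction of Section 3.1 with $k=\lfloor n/\log^2n\rfloor$, the parameters (6), and costs drawn from $\Pr_1$. Then $h=(1+o(1))\log n$ and $\beta=(\alpha-1+o(1))\log n$. Delete the backup paths and the blocked edges. Give the edges of cost 0 the cost $\eta$, and subdivide each approach edge into edges of cost $\eta$.

With $\eta$ as the unit, the component of $O$ is an unweighted graph. It has $O(\beta k)\le n$ nodes and radius at most $(\beta+5)/\eta=O(\log^3n)$. Any strategy for exploring it can be simulated on the original instance, with one round taking time $\eta$. By Lemma 2, it needs at least $(\beta+h-1)/\eta$ rounds in expectation. Finally, $(\beta+h-1)/(\beta+5)\to\alpha/(\alpha-1)$. ∎

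## 4. Teams that attain the offline optimum

Polynomially many agents achieve any fixed ratio above 1. Ratio exactly 1 requires exponentially many.

**Theorem 9.** *For all $k,L\ge1$, each of $\rho(k,L)$ and $\rho_{\rm r}(k,L)$ equals 1 if and only if $L\ge2^k$.*

**Proof.** *Lower bound.* Take nodes $z_0=O,z_1,\dots,z_k=D$, and join $z_{i-1}$ to $z_i$ in two ways. The first is a deterministic edge of cost 2. The second is a deterministic edge of cost 1 followed by an uncertain edge. Each uncertain edge independently has cost 0 or is blocked, with equal probabilities. The backup paths have cost $2k+1\ge\mathrm{OPT}+1$.

The $i$th uncertain edge cannot be seen before time $d(z_{i-1})+1$. An agent's position at that time, before she uses any observation of this edge, depends only on the first $i-1$ uncertain edges. Say that she *errs* at $i$ in either of two cases:

- She is on the $i$th edge of cost 1, beyond $z_{i-1}$, and the $i$th uncertain edge is blocked.
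- She is anywhere else, and the $i$th uncertain edge has cost 0.

In both cases she reaches $D$ no earlier than $\mathrm{OPT}+1$. Given the first $i-1$ uncertain edges, she errs at $i$ with probability $1/2$. So she avoids all errors with probability $2^{-k}$, and the expected arrival time of the team is at least $\mathbb E[\mathrm{OPT}]+1-L2^{-k}$. Since $\mathrm{OPT}\le2k$, for $L<2^k$ we obtain
$$\rho_{\rm r}(k,L)\ge1+\frac{1-L2^{-k}}{2k}>1.$$

*Upper bound.* We give a recursive rule for a group of $2^j$ agents at a node $v$, at a moment when at most $j$ uncertain edges are unseen. Initially $v=O$ and $j=k$.

Let $G'$ consist of the edges whose costs are currently known. List the unseen edges with an end-node reachable in $G'$ as $e_1,\dots,e_p$, in nondecreasing order of the distance in $G'$ from $v$ to their nearer end-node. Send one agent to $D$, and send $2^{j-i}$ agents to the nearer end-node of $e_i$, all along shortest paths of $G'$. This uses at most $2^j$ agents. When subgroup $i$ arrives, the edges $e_1,\dots,e_i$ have been seen, provided ties are processed in the order of the list. So this subgroup can apply the rule with $j-i$ in place of $j$.

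Call a group *on time* if its node $v$ lies on a shortest $O$-$D$ path and it is there at time $d(v)$. The initial group is on time. For an on-time group, take a shortest $v$-$D$ path under the true costs. If this path lies in $G'$, the single agent reaches $D$ at time OPT.

Otherwise, let $e_i$ be the first unseen edge of the path, entered at $y$ and left at $y'$. The distance from $v$ to $y$ in $G'$ is the true distance, and the true distance to $y'$ is no smaller. So subgroup $i$ goes to $y$, or to $y'$ in case of a tie, and in both cases it is on time. By induction on $j$, some agent reaches $D$ at time OPT. ∎

## 5. Conclusions

We determined how many communicating agents are needed to compensate for $k$ uncertain edges under the first-arrival objective. A fixed ratio $c>1$ takes $k^{c/(c-1)+o(1)}$ agents, and ratio 1 takes exactly $2^k$. Randomization changes neither answer.

The polylogarithmic factors in (1) leave two ranges undecided. When $L$ is within a polylogarithmic factor of $k$, our bounds do not give the leading constant of the ratio. When $\log L$ is a power of $k$, they do not give the asymptotics of $\rho-1$. The exact limiting ratio for the last-arrival objective also remains open.
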